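# Inequalities between the order and the spectral radius of a graph are undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** M. Ujvári gave upper bounds on the stability number of a graph in terms of its order $n$, its largest adjacency eigenvalue $\Lambda$, and related data. He asked whether they can improve on Lovász's theta number. We consider this question for all polynomial bounds in $n$ and $\Lambda$. We prove that no algorithm decides, for an integer polynomial $p$ in two variables, whether $p(n,\Lambda)\ge0$ holds for every graph. This remains true when the degree of $p$ is bounded by a suitable absolute constant. It is also undecidable whether $p(n,\Lambda)$ is an upper bound on the stability number, and whether a valid bound of this form is smaller than the theta number for at least one graph. A valid bound that is nonincreasing in $\Lambda$ is never smaller.

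**Keywords:** stability number, spectral bound, theta number, Hilbert's tenth problem

## 1 Introduction

Many classical results of spectral graph theory are algebraic inequalities involving the order and the largest eigenvalue of a graph. H.S. Wilf's bounds of 1967 and 1986 on the chromatic and clique numbers are examples (see [12], [13]), and spectral inequalities are now routinely conjectured by computer (see [2]). M. Ujvári [11] derived counterparts of the bounds of Wilf and Hoffman, which estimate the stability number from above. He asked how they compare with the theta number of L. Lovász [7].

We show that no general method can verify such bounds or make such comparisons, even when only the order and one eigenvalue are involved. Some notation is needed to state the results.

Graphs are finite and simple, and $\mathbb N=\{0,1,2,\dots\}$. For a graph $G$ we write $n\ge1$ for its order, $\overline G$ for its complement, $A(G)$ for its adjacency matrix, and $\Lambda_G$ for the largest eigenvalue of $A(G)$. The all-one vector and matrix are $\mathbf 1$ and $J$. The number of walks of length $l$ in a graph $H$ is
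$$w_l(H):=\mathbf 1^TA(H)^l\mathbf 1 .$$
If $H$ has $m$ edges, then $w_1(H)=2m$ and $w_l(H)\le(2m)^l$ for $l\geq1$.

The stability number, the theta number and the chromatic number satisfy $\alpha(G)\le\vartheta(G)\le\chi(\overline G)$, see [7]. One of the bounds in [11] is
$$\alpha(G)\le\iota_3(G):=\tfrac12\Big(n-\Lambda_G+\sqrt{(n-\Lambda_G)^2+4\Lambda_G(n-1-\Lambda_G)}\Big).$$
The open problems of that paper ask for comparisons with
$$\vartheta(G),\quad \chi(\overline G),\quad \Lambda_{\overline G}+1,\quad n+1-\chi(G),\quad n+1-\vartheta(\overline G).\tag{1}$$

Our main result is the following.

**THEOREM 1.1.** *For every recursively enumerable set $S\subseteq\mathbb N$ there is a polynomial $P\in\mathbb Z[a,n,\Lambda]$ such that, for $a\in\mathbb N$, the inequality*
$$P(a,n,\Lambda_G)\ge0$$
*holds for all graphs if $a\notin S$, and fails for infinitely many connected graphs if $a\in S$.*

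For the stability number we obtain valid bounds that are either trivial or, on some graphs, much better than the theta number.

**THEOREM 1.2.** *For every recursively enumerable set $S\subseteq\mathbb N$ and every $\gamma\ge1$ there is a polynomial $f\in\mathbb Z[a,n,\Lambda]$ such that, for $a\in\mathbb N$:*

*a) $\alpha(G)\le f(a,n,\Lambda_G)$ for every graph $G$;*

*b) if $a\notin S$, then $f(a,n,\Lambda_G)>n$ for every non-complete graph $G$;*

*c) if $a\in S$, then infinitely many connected graphs satisfy $\alpha(G)=\lfloor f(a,n,\Lambda_G)\rfloor$ and $\vartheta(G)>\gamma f(a,n,\Lambda_G)$.*

**COROLLARY 1.1.** *There is a constant $d_0$ such that each of the following questions is undecidable for polynomials $p\in\mathbb Z[n,\Lambda]$ of degree at most $d_0$.*

*a) Does $p(n,\Lambda_G)\ge0$ hold for all graphs?*

*b) Does $\alpha(G)\le p(n,\Lambda_G)$ hold for all graphs?*

*c) Given that the answer to b) is yes, does $p(n,\Lambda_G)<\beta(G)$ hold for some graph? Here $\beta$ is any one of the five parameters in (1).*

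The closest earlier results concern graph homomorphisms. Undecidability of inequalities was proved by Ioannidis and Ramakrishnan [6] for homomorphism numbers, by Hatami and Norine [5] for densities, and by Blekherman, Raymond and Wei [3] for weighted densities. Like ours, these results rest on Hilbert's tenth problem. In their reductions, each unknown of a Diophantine equation is represented by its own graph parameters.

With only two parameters that approach is not available. We hide all the unknowns in the structure of the graph, so that its spectral radius certifies the existence of a solution without depending on which solution is used.

In Section 2 we reduce membership in $S$ to the existence of an integer point on a sphere and a hyperplane. In Section 3 we express this by prescribed numbers of walks. In Section 4 we force those numbers by one inequality in $n$ and $\Lambda$. The results above are deduced in Section 5.

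Throughout, $S$ is a fixed recursively enumerable set. A statement holds *for large pairs* $(a,t)$ if there is a constant $t_0$ such that it holds for all integers $a,t$ with $0\le a\le t$ and $t\ge t_0$.

## 2 A sphere and a hyperplane

This section puts Hilbert's tenth problem into the form that we need. The Davis–Putnam–Robinson–Matiyasevich theorem gives an integer polynomial in $a$ and further unknowns which, for $a\in\mathbb N$, has an integer zero exactly when $a\in S$. We combine it with two standard devices: reduction to quadratic equations, and packing several integers into the digits of one. See [8] for all three.

**PROPOSITION 2.1.** *There are polynomials $q,c_1,\dots,c_s\in\mathbb Z[t]$, nonnegative for large $t$, and $\ell\in\mathbb Z[a,t]$, such that the system*
$$\sum_{i=1}^s u_i^2=q(t),\qquad \sum_{i=1}^s c_i(t)u_i=\ell(a,t)\tag{2}$$
*has the following properties.*

*a) For large pairs $(a,t)$, if (2) has an integer solution, then $a\in S$.*

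*b) For each $a\in S$, (2) has an integer solution for all sufficiently large integers $t$.*

*Proof.* Start from a Diophantine equation for $S$, introduce unknowns for intermediate results, and express products by squares. We obtain a system of linear equations, with $a$ occurring only in constant terms, and equations of the form $v=w^2$.

The equation $v=w^2$ is equivalent to $(2w)^2+(v-1)^2=(v+1)^2$. For each such equation take four new unknowns $\sigma\in\mathbb Z^4$, and replace it by
$$\|(2w,v-1,\sigma)\|^2=t,\qquad \|(v+1,\sigma)\|^2=t .$$
Write each linear equation as the vanishing of a square. Finally, add four more unknowns and the equation $\|z\|^2=t^2$, where $z$ is the vector of all unknowns.

Solvability of the new system implies $a\in S$. Conversely, for fixed $a\in S$ the system is solvable for all large $t$, by Lagrange's four-square theorem. Listing the last equation twice, we can write the system as
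$$\|L_j(z)\|^2=q_j(t)\qquad(j=0,\dots,h).\tag{3}$$
Here $q_j\in\{0,t,t^2\}$, the coordinates of $L_j$ are integer affine forms in $z$ and $a$, and $L_0(z)=L_h(z)=z$.

Let
$$q:=\sum_{j=0}^h t^{4j}q_j,\qquad Y(z):=\big(L_0(z),\,t^2L_1(z),\,\dots,\,t^{2h}L_h(z)\big)\in\mathbb Z^s .$$
Clearly (3) implies $\|Y(z)\|^2=q$. Conversely, let $(a,t)$ be a large pair and suppose that $\|Y(z)\|^2=q$. The last block of $Y(z)$ gives $\|z\|^2\le2t^2$. Hence $\|L_j(z)\|^2=O(t^2)<t^4$ for every $j$, and (3) follows from the uniqueness of expansions in base $t^4$.

For $u\in\mathbb Z^s$, let $z(u)$ be its first block, and put $\pi(u):=u-Y(z(u))$. Then $u$ is in the image of $Y$ if and only if $\pi(u)=0$. There is a fixed integer $b$ such that, for large pairs, $|\pi_i(u)|<t^b$ for all $i$ whenever $\|u\|^2=q$. On this sphere, $\pi(u)=0$ is therefore equivalent to
$$\sum_i t^{bi}\pi_i(u)=0 .$$
Indeed, this equation would force the first nonzero $\pi_i(u)$ to be divisible by $t^b$.

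This is the linear equation of (2), and $a$ occurs only in its constant term. Replacing $u_i$ by $-u_i$ where necessary makes each $c_i$ nonnegative for large $t$. $\square$

## 3 Graphs with prescribed numbers of walks

We now translate (2) into a statement about walks. Fix a triangle-free graph $F$, which will be used to make the theta number large.

Let $\mathcal R$ be the ring of power series in $y$ of the form $W_1/W_0$, where $W_0,W_1\in\mathbb Z[a,t,y]$ and $W_0\equiv1\pmod y$. A series in $\mathcal R$ with constant term $1$ is invertible in $\mathcal R$.

**PROPOSITION 3.1.** *There are an integer $k\ge2$, an odd positive integer $e$, and a series*
$$W=\sum_{l\ge1}\omega_l(a,t)y^l\in\mathcal R,\qquad \omega_1=2t^e,$$
*with the following properties.*

*a) For large pairs $(a,t)$, if a graph $H$ satisfies $w_l(H)=\omega_l(a,t)$ for $l=1,\dots,k$, then $a\in S$ and $H$ is triangle-free.*

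*b) For each $a\in S$ and all sufficiently large integers $t$, some graph $H$ contains $F$ as an induced subgraph and satisfies $w_l(H)=\omega_l(a,t)$ for all $l\ge1$.*

The proof uses walks between specified sets. Let $M_1,\dots,M_r\subseteq V(H)$ have indicator vectors $b_1,\dots,b_r$, and put $b_0:=\mathbf 1$. Their *walk series* are
$$N_{ij}:=\sum_{l\ge1}b_i^TA(H)^lb_j\,y^l\qquad(0\le i,j\le r).$$
If the sets are pairwise disjoint, we call them *marks*, and we call $H$ a *marked graph*.

Let $H$ have $r-1$ marks, and let $v$ be an unmarked vertex of degree $D$. Let $N_{ij}$ now denote the walk series of $H-v$, with the neighbourhood of $v$ as the $r$th set. Put $\delta_0:=1$. For $1\le i<r$, put $\delta_i:=0$ and $\beta_i:=b_i^Tb_r$. Define
$$C:=1-y^2N_{rr},\qquad U_0:=1+yN_{0r},\qquad U_i:=y(\beta_i+N_{ir})\quad(1\le i<r),$$
and, with an indeterminate $Z$,
$$T_{ij}(Z):=N_{ij}-\delta_i\delta_j+\frac{(U_i+\delta_iyZ)(U_j+\delta_jyZ)}{C-y^2Z}\qquad(0\le i,j<r).\tag{4}$$

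Then the walk series of $H$ are the series $T_{ij}(D)$. To see this, put $X:=(I-yA(H-v))^{-1}$, and regard the $b_i$ as vectors on $H-v$. The Schur complement formula gives
$$\binom{\delta_i}{b_i}^{T}(I-yA(H))^{-1}\binom{\delta_j}{b_j}=b_i^TXb_j+\frac{(\delta_i+y\,b_i^TXb_r)(\delta_j+y\,b_j^TXb_r)}{1-y^2\,b_r^TXb_r}.$$
It remains to use $b_0^Tb_r=b_r^Tb_r=D$ and subtract the constant terms.

We also need (4) for data that may not come from a graph. A *pattern with $r$ marks* is a symmetric array $N=(N_{ij})_{i,j=0}^r$ of series in $\mathcal R$ without constant terms. For given $(a,t)$, a marked graph *fits $N$ to order $k$* if its walk series agree with $N$ modulo $y^{k+1}$. For $r\geq1$ and $D\in\mathbb Z[t]$, let $N^D$ be the pattern $(T_{ij}(D))$ with $r-1$ marks, obtained from (4) with all $\beta_i=0$.

The next lemma shows that this operation can be undone in every graph that fits its result.

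**LEMMA 3.1.** *Let $N$ be a pattern with $r\ge1$ marks, let $k\ge1$, and let $D\in\mathbb Z[t]$ be monic of sufficiently large degree. For large pairs $(a,t)$, every marked graph $H$ that fits $N^D$ to order $k+6$ has a vertex $v$ such that:*

*a) $v$ and its neighbours are unmarked;*

*b) $H-v$, with the neighbourhood of $v$ as its $r$th mark, fits $N$ to order $k$.*

*Proof.* Call a quantity *small* if it is $O(t^c)$ with an exponent $c$ depending only on $N$ and $k$. We choose $\deg D$ greater than the finitely many exponents occurring below, so that every small quantity is $o(D)$.

First we find a vertex of degree exactly $D$. Let $H$ have $m$ edges. The coefficients of $y$ and $y^2$ in $T_{00}(D)$ show that
$$\mu:=m-D\qquad\text{and}\qquad w_2(H)-D^2-D$$
are small. Since $w_2(H)$ is the sum of the squared degrees, the number of unordered pairs of disjoint edges is
$$\nu=\tfrac12\big(m^2+m-w_2(H)\big)=\mu m+\text{small}.$$

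Let $v$ have maximum degree $D'$, and put $\mu':=m-D'$. We have $D'\ge w_2(H)/(2m)\ge D/3$. An edge avoiding $v$ meets at most two edges at $v$, and every disjoint pair contains an edge avoiding $v$. Hence
$$\mu'(D'-2)\le\nu\le\mu'm .$$
The left inequality shows that $\mu'$ is small. The two together then give $\nu=\mu'm+\text{small}$. Thus $(\mu-\mu')m$ is small, which forces $\mu=\mu'$ and $D'=D$.

For $1\le i<r$, the sum of the degrees in the $i$th mark is the coefficient of $y$ in $T_{0i}(D)$, which is small. Consequently $v$ is unmarked, and its number $\beta_i'$ of neighbours in the $i$th mark is small.

Let $N'_{ij},C',U_i',T'_{ij}$ be the series in (4) belonging to the actual graph $H$ and the vertex $v$. The coefficient of $y^l$ in $N'_{ij}$ is at most $(2\mu)^l$. For $l\le k+6$, the coefficient of $y^l$ in $T_{ij}(Z)-T'_{ij}(Z)$ is therefore a polynomial in $Z$ with small integer coefficients. It vanishes at $Z=D$. Its lowest nonzero coefficient would be divisible by $D$, so it is the zero polynomial. Thus
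$$T_{ij}(Z)\equiv T'_{ij}(Z)\pmod{y^{k+7}}.\tag{5}$$

Put $B:=C+yU_0$ and $B':=C'+yU_0'$. Extracting coefficients of powers of $Z$ in (4), we get
$$[Z^2]T_{00}=\frac{y^2B^2}{C^3},\qquad [Z^3]T_{00}=\frac{y^4B^2}{C^4},\qquad [Z]T_{0i}=\frac{yU_iB}{C^2}\quad(1\le i<r),$$
and likewise for the primed series. The series $B,B',C,C'$ all have constant term $1$.

By (5), the first two formulas give $C\equiv C'$ and $B\equiv B'$ modulo $y^{k+3}$. Hence $U_0\equiv U_0'$ modulo $y^{k+2}$. The third formula gives $U_i\equiv U_i'$ modulo $y^{k+3}$. In particular $\beta_i'=0$, which proves a).

These congruences also give $N_{ir}\equiv N'_{ir}\pmod{y^{k+1}}$ for $0\le i\le r$. Setting $Z=0$ in (5) gives the same for the remaining entries. This proves b). $\square$

*Proof of Proposition 3.1.* Suppose for the moment that $u$ is an integer solution of (2), with $t$ large. We define nonnegative vectors in $\mathbb Z^{2s}$, whose coordinates are grouped into $s$ pairs.

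- For $i\le s$, the vector $g_i$ is $(1,1)$ on the $i$th pair and zero elsewhere.
- The vector $g_{s+1}$ is $(c_i,0)$ on the $i$th pair, for each $i$.
- The vector $g_{s+2}$ is $(q+u_i,q-u_i)$ on the $i$th pair, for each $i$.
- Finally, $g_{s+3}:=\Delta\mathbf 1-g_1-\dots-g_{s+2}$, where $\Delta:=1+2q+\sum_i c_i$.

Their inner products $\Gamma_{ij}$ satisfy, for $i,j\le s$ and $i\ne j$,
$$\begin{gathered}
\Gamma_{ii}=2,\qquad \Gamma_{ij}=0,\qquad \Gamma_{i,s+1}=c_i,\qquad \Gamma_{i,s+2}=2q,\\
\Gamma_{s+1,s+1}=\sum_i c_i^2,\qquad \Gamma_{s+1,s+2}=q\sum_i c_i+\ell,\qquad \Gamma_{s+2,s+2}=2sq^2+2q .
\end{gathered}\tag{6}$$
Since $\mathbf 1=g_1+\dots+g_s$, the remaining inner products follow by bilinearity, and the coordinate sum of $g_j$ is
$$\sigma_j:=\Gamma_{1j}+\dots+\Gamma_{sj}.\tag{7}$$
These expressions do not involve $u$. They define polynomials in $\mathbb Z[a,t]$ whether or not (2) is solvable.

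Take the disjoint union of $F$ and $2s$ stars with $\Delta$ leaves each, one star for each coordinate. Partition the leaves into marks $M_1,\dots,M_{s+3}$, so that $g_j$ lists the numbers of leaves that the stars contribute to $M_j$. Let $M_{s+4}$ consist of the centres, and make each vertex of $F$ a further mark. We call this marked graph the *core*. It has $r:=s+4+|V(F)|$ marks.

For $1\le i,j\le s+3$, the walk series of the core are
$$N_{ij}=\frac{\Gamma_{ij}y^2}{1-\Delta y^2},\qquad N_{j,s+4}=\frac{\sigma_jy}{1-\Delta y^2},\qquad N_{s+4,s+4}=\frac{2s\Delta y^2}{1-\Delta y^2}.$$
Between the marks in $F$ they are the entries of $(I-yA(F))^{-1}-I$, and between $F$ and the stars they vanish. Finally, $N_{0j}=\sum_{i\ge1}N_{ij}$ for $j\geq1$, and $N_{00}=\sum_{j\ge1}N_{0j}$. These formulas define a pattern $N^{(r)}$, again regardless of solvability.

For $j=r,\dots,1$ in turn, put
$$N^{(j-1)}:=(N^{(j)})^{D_j}.$$
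Here $D_j\in\mathbb Z[t]$ is monic, $\deg D_j>\deg\Delta$, and $\deg D_j$ is large enough for Lemma 3.1 to apply to $N^{(j)}$ and the order $2+6(r-j)$. Let $W:=N^{(0)}_{00}$ and $k:=6r+2$. Then
$$\omega_1=2\big(|E(F)|+2s\Delta+D_r+\dots+D_1\big).$$
As $D_1$ is chosen last, we can choose it so that $\omega_1=2t^e$ with $e$ large and odd.

To prove b), start from the core belonging to a solution of (2). For $j=r,\dots,1$, add isolated vertices to $M_j$ until it has $D_j(t)$ elements; this does not change the walk series. Then join a new vertex to all of $M_j$, and forget this mark. By (4), the final graph has walk series $W$. It contains $F$ as an induced subgraph.

To prove a), apply Lemma 3.1 to $H$ repeatedly, deleting vertices $v_1,\dots,v_r$. The remaining graph $H_0$ has marks $M_1,\dots,M_r$ and fits $N^{(r)}$ to order $2$. Thus the nonnegative integer vectors
$$g_j:=A(H_0)b_j\qquad(1\le j\le s+2)$$
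have the inner products (6) and the coordinate sums (7).

For $i\le s$, both the sum and the sum of squares of the coordinates of $g_i$ equal $2$. By orthogonality, $g_1,\dots,g_s$ are therefore the indicators of disjoint pairs. By (7), $g_{s+1}$ and $g_{s+2}$ vanish outside these pairs.

On the $i$th pair, $g_{s+1}$ has sum $c_i$, so its sum of squares there is at most $c_i^2$. By (6), equality holds on every pair. We can therefore order the pair so that $g_{s+1}$ is $(c_i,0)$ on it. On the same pair, $g_{s+2}$ is $(q+u_i,q-u_i)$ for some integer $u_i$. The last two equations in (6) now say exactly that $u$ solves (2). Hence $a\in S$.

It remains to exclude triangles. The coefficient of $y$ in the identity $N_{00}=\sum_{j\geq1}N_{0j}$ shows that the unmarked vertices of $H_0$ are isolated. An edge can join $M_i$ and $M_j$ only if $N_{ij}$ has a nonzero coefficient of $y$. So the marks are stable sets, and $H_0$ has a homomorphism to the disjoint union of $K_{1,s+3}$ and $F$. Thus $H_0$ is triangle-free.

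Each $v_j$ was unmarked when it was deleted, so $v_1,\dots,v_r$ are pairwise nonadjacent. The neighbourhood of $v_j$ in $H$ is therefore the stable set $M_j$, and $H$ is triangle-free as well. $\square$

## 4 Reading the walks from the spectral radius

When the complement of $G$ has few edges, its numbers of walks behave like the digits of $\Lambda_G$. This comes from the classical relation between walk generating functions and complements (see [4]), which we use in the following form. Throughout this section, $x:=\Lambda_G+1$.

**LEMMA 4.1.** *If $H=\overline G$ has $m$ edges, then $m/n\le n-x\le2m/n$. If moreover $x>2m$, then*
$$n-x+\sum_{l\ge1}w_l(H)(-x)^{-l}=0.\tag{8}$$

*Proof.* The number $x$ is the largest eigenvalue of $J-A(H)$, a symmetric 0-1 matrix with $n^2-2m$ ones. The Rayleigh quotient of $\mathbf 1$ gives $x\ge n-2m/n$. The Frobenius norm gives $x^2\le n^2-2m\le(n-m/n)^2$.

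Now let $x>2m$. A nonnegative eigenvector $u$ for $x$ satisfies $(xI+A(H))u=(\mathbf 1^Tu)\mathbf 1$, so $\mathbf 1^T(xI+A(H))^{-1}\mathbf 1=1$. Expanding the inverse as a geometric series gives (8). $\square$

Take $k$, $e$ and $W=W_1/W_0$ from Proposition 3.1. We want to impose (8) with $\omega_l(a,t)$ in place of $w_l(H)$, and to recover $t$ from $n$. The difficulty is that an algebraic condition does not by itself make $t$ an integer. We deal with this by the choice of the relation between $t$ and $n$.

For an integer $L\ge2$, let
$$d:=2eL,\qquad \psi(z):=z^{2L}+z^L,\qquad \varphi(t):=\psi(t^e)+t=t^d+t^{d/2}+t .$$
Let $\kappa\ge1$ be an integer bounding the degrees of $W_0$ and $W_1$ in $y$. Define
$$\Psi(a,t,n,x):=x^\kappa\big((n-x)W_0(a,t,-1/x)+W_1(a,t,-1/x)\big)$$
and
$$Q(a,n,x):=\prod_{\varphi(\tau)=n}\Psi(a,\tau,n,x).$$
The product runs over the $d$ complex roots $\tau$, with multiplicity. Since $\Psi$ is an integer polynomial and $\varphi$ is monic, the theorem on symmetric polynomials gives $Q\in\mathbb Z[a,n,x]$.

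**PROPOSITION 4.1.** *For sufficiently large $L$ there is an $n_0$ with the following property. Suppose that $a\in\mathbb N$ and a graph $G$ satisfy*
$$n\ge\max\{n_0,a^d\},\qquad n-x<1,\qquad |Q(a,n,x)|<n^{-d(k+1)} .$$
*Then $n=\varphi(t)$ for a positive integer $t$, and $w_l(\overline G)=\omega_l(a,t)$ for $l=1,\dots,k$.*

*Proof.* Put $\rho:=n^{1/d}$, so that $a\le\rho$. We write $\tilde O(X)$ for $O(\rho^cX)$, where the exponent $c$ depends only on $W$ and $k$. The constant factor may depend on $L$.

Only finitely many exponents $c$ occur. We first fix $L$ so that $d/2$ exceeds all of them, and then choose $n_0$ large. Thus every quantity $\tilde O(n^{-1/2})$ below tends to zero as $n\to\infty$.

Let $\overline G$ have $m$ edges, and write $w_l:=w_l(\overline G)$.

*Step 1: comparison of the two series.* The polynomial $(\varphi(\rho z)-n)/n$ tends coefficientwise to $z^d-1$. Hence the roots of $\varphi(\tau)=n$ satisfy $|\tau|\sim\rho$, and their mutual distances exceed $1$. By assumption, one of these roots satisfies
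$$|\Psi(a,\tau,n,x)|<n^{-k-1}.$$

At $(a,\tau)$, the coefficients of $W_0$ and $W_1$ are $\tilde O(1)$. The recurrence given by $W_0W=W_1$ yields $|\omega_l(a,\tau)|\le\Omega^l$ for all $l\geq1$, with $\Omega=\tilde O(1)$. Since $x>n-1$, the series $W$ converges at $y=-1/x$, and $|x^\kappa W_0(a,\tau,-1/x)|\ge1$. Therefore
$$\Big|\,n-x+\sum_{l\ge1}\omega_l(a,\tau)(-x)^{-l}\Big|<n^{-k-1}.$$

In particular $n-x=\tilde O(1/n)$. By Lemma 4.1, $m=\tilde O(1)$ and (8) holds. Subtracting, and estimating both tails by geometric series, we obtain
$$\sum_{l=1}^k\big(w_l-\omega_l(a,\tau)\big)(-x)^{-l}=\tilde O(n^{-k-1}).\tag{9}$$

*Step 2: the root $\tau$ is an integer.* Put $\varepsilon:=\tau^e-m$. Since $w_1=2m$ and $\omega_1(a,\tau)=2\tau^e$, multiplying (9) by $x^2$ gives
$$2\varepsilon x=\omega_2(a,\tau)-w_2+\tilde O(1/n).\tag{10}$$
Thus $\varepsilon=\tilde O(1/n)$. Consequently $m\sim\rho^e$ and $m^L\sim\sqrt n$. Using the principal branch, define $\theta:=\tau(1+\varepsilon/m)^{-1/e}$. Then
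$$\theta^e=m,\qquad \theta=\tau+\tilde O(1/n).$$

Consider the two numbers
$$\xi:=\omega_2(a,\theta)-w_2,\qquad \eta:=n-\psi(m)-\theta .$$
We have $n=\psi(m+\varepsilon)+\tau$, and $\psi',\psi''$ are $O(n)$ within distance $1$ of $m$. Taylor's formula gives
$$\eta=\varepsilon\psi'(m)+\tilde O(1/n).$$
In particular, $\eta$ and the integer $n-\psi(m)$ are $\tilde O(1)$. Then $x=\psi(m)+\tilde O(1)$, and (10) becomes
$$\xi=2\varepsilon\psi(m)+\tilde O(1/n).$$
Since $m\psi'(m)/\psi(m)=2L-L/(m^L+1)$, eliminating $\varepsilon$ gives
$$2L\xi-2m\eta=\frac{L\xi}{m^L+1}+\tilde O(1/n).\tag{11}$$

We now use Liouville's argument. Both $\xi$ and $2L\xi-2m\eta$ are values at $\theta$ of integer polynomials with coefficients $\tilde O(1)$ and with degrees bounded in terms of $W$. The number $\theta$ is an algebraic integer of degree at most $e$, and all its conjugates have modulus $|\theta|\sim\rho$. So if either of these two values is $\tilde O(n^{-1/2})$, its norm from $\mathbb Q(\theta)$ to $\mathbb Q$ is an integer of size $\tilde O(n^{-1/2})$. That value must then be zero.

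The right side of (11) is $\tilde O(n^{-1/2})$, so $2L\xi-2m\eta=0$. Now (11) gives $\xi=\tilde O(n^{-1/2})$. Thus $\xi=0$, and then $\eta=0$.

It follows that $t:=\theta=n-\psi(m)$ is an integer. It is positive because $t^e=m>0$ and $e$ is odd. Moreover, $\varphi(t)=\psi(m)+t=n$. As distinct roots are more than $1$ apart, $\tau=t$.

*Step 3: equality of the numbers of walks.* All the differences $w_l-\omega_l(a,t)$ in (9) are now integers. The first nonzero one would be $\tilde O(1/n)$, which is impossible. $\square$

Combining Propositions 3.1 and 4.1 gives the polynomial from which all our results follow.

**THEOREM 4.1.** *For every recursively enumerable set $S\subseteq\mathbb N$ and every triangle-free graph $F$, there is a polynomial $R\in\mathbb Z[a,n,\Lambda]$ such that, for $a\in\mathbb N$, the number $R_a(G):=R(a,n,\Lambda_G)$ is nonnegative for all graphs and has the following properties.*

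*a) If $G$ is not complete and $R_a(G)<1$, then $a\in S$ and $\alpha(G)=2$.*

*b) If $a\in S$, there is a sequence of connected non-complete graphs $G$, each containing $\overline F$ as an induced subgraph, along which $n\to\infty$ and $nR_a(G)^2\to0$.*

*Proof.* Fix $L$ as in Proposition 4.1, and let $a_0$ be a sufficiently large integer. With $x=\Lambda+1$, define
$$R:=(a+a_0)^d(n-x)+n^{2d(k+1)}Q(a,n,x)^2 .$$
Both terms are nonnegative for every graph.

a) Lemma 4.1 gives $n-x\ge1/n$. Hence $R_a(G)<1$ implies $n>(a+a_0)^d$, and all the hypotheses of Proposition 4.1 hold. The resulting integer $t$ satisfies $(t+1)^d>\varphi(t)=n$, so $t\ge a+a_0$. By Proposition 3.1 a), $a\in S$ and $\overline G$ is triangle-free. As $G$ is not complete, $\alpha(G)=2$.

b) For large $t$, take $H$ from Proposition 3.1 b). It has $t^e$ edges. By deleting or adding isolated vertices outside $F$, we can make its order $n=\varphi(t)$. Then $H$ has an isolated vertex, so $G:=\overline H$ is connected.

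By Lemma 4.1, $x>2t^e$ and (8) holds. Thus $\Psi(a,t,n,x)=0$, and so $Q(a,n,x)=0$. Consequently
$$nR_a(G)^2\le4(a+a_0)^{2d}\,\frac{t^{2e}}{n}.$$
This tends to zero, since $n>t^{4e}$. $\square$

## 5 Bounds on the stability number

We first deduce the results announced in the Introduction, and then show where they stop.

*Proof of Theorem 1.1.* Apply Theorem 4.1 with any triangle-free $F$, and put
$$P:=(n-1-\Lambda)(R-1).$$
Then $P(a,n,\Lambda_G)<0$ exactly when $G$ is not complete and $R_a(G)<1$. Both assertions follow. $\square$

*Proof of Theorem 1.2.* Alon [1] constructed arbitrarily large graphs with stability number $2$ and theta number of order $n^{1/3}$. We can therefore choose a triangle-free $F$ with $\vartheta(\overline F)>3\gamma$. Take $R$ from Theorem 4.1, and put
$$f:=2+nR^2 .$$

If $R_a(G)\ge1$, then $f(a,n,\Lambda_G)\ge n+2$. If $R_a(G)<1$, then $\alpha(G)\le2\le f(a,n,\Lambda_G)$. This proves a). When $a\notin S$, the first case applies to every non-complete graph, which proves b).

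When $a\in S$, the graphs in Theorem 4.1 b) eventually satisfy $\alpha(G)=2\le f(a,n,\Lambda_G)<3$. The theta number does not increase on passing to an induced subgraph, so $\vartheta(G)\ge\vartheta(\overline F)>3\gamma$. This proves c). $\square$

*Proof of Corollary 1.1.* Fix a recursively enumerable set $S$ that is not decidable, and fix the polynomials $P$ and $f$ above, with $\gamma=1$. Substituting an integer for $a$ is an algorithmic operation, and it gives polynomials of bounded degree.

For $p=P(a,\cdot,\cdot)$, the answer to a) is yes exactly when $a\notin S$. The same holds for b) with $p=f(a,\cdot,\cdot)-1=1+nR^2$, by the preceding proof.

For c), each parameter $\beta$ in (1) satisfies $\vartheta(G)\le\beta(G)\le n$ and $\beta(K_n)=1$. The lower bound follows from $\vartheta(G)\le\chi(\overline G)$, Wilf's inequality $\chi(\overline G)\le\Lambda_{\overline G}+1$ [12], and the inequality $\chi(G)+\chi(\overline G)\le n+1$ [9]. Since $f\ge2$ on all graphs, Theorem 1.2 shows that the valid bound $p=f(a,\cdot,\cdot)$ is smaller than $\beta$ for some graph exactly when $a\in S$. $\square$

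For a given graph, the sign of $p(n,\Lambda_G)$ can be computed exactly. Hence no computable function of $p$ bounds the order of the smallest counterexample to a false inequality $p(n,\Lambda_G)\ge0$. Likewise, no sound proof system with algorithmically checkable proofs proves all the true ones.

For the class of graphs with $\Lambda_G\ge3$, two is the smallest possible number of variables. Corollary 1.1 a) holds for this class, because the spectral radii in Theorem 4.1 b) tend to infinity. On the other hand, Shearer [10] proved that the spectral radii of graphs are dense in $[\sqrt{2+\sqrt5},\infty)$. An inequality $p(\Lambda_G)\ge0$ is therefore valid on this class exactly when $p$ is nonnegative on $[3,\infty)$, which is decidable. Inequalities in $n$ alone are plainly decidable.

Finally, an elementary observation shows that monotone bounds cannot behave as in Theorem 1.2 c).

**PROPOSITION 5.1.** *Suppose that $\alpha(G)\le f(n,\Lambda_G)$ for all graphs, where the real function $f$ is nonincreasing in $\Lambda$ on $[0,n-1]$. Then $\chi(\overline G)\le f(n,\Lambda_G)$ for all graphs.*

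*Proof.* Let $u$ be a nonnegative unit eigenvector of $A(G)$ for $\Lambda_G$, and take an optimal colouring of $\overline G$. In each colour class choose a vertex at which $u$ is smallest. Let $G'$ be obtained from $K_n$ by deleting the edges between the chosen vertices.

Any two colour classes are joined by an edge of $\overline G$, so $u^TA(\overline G)u\ge u^TA(\overline{G'})u$. Hence $\Lambda_G\le u^TA(G')u\le\Lambda_{G'}$, and
$$\chi(\overline G)=\alpha(G')\le f(n,\Lambda_{G'})\le f(n,\Lambda_G).\qquad\square$$

The bound $\iota_3$ is decreasing in $\Lambda$ (see [11]). Thus $\iota_3(G)\ge\chi(\overline G)\ge\vartheta(G)$ for every graph, which settles two of the comparisons asked for in [11].

## 6 Conclusion

The order and the spectral radius of a graph suffice to express membership in any recursively enumerable set. As a result, neither the validity of a polynomial bound on the stability number in these two parameters, nor its ability to improve on the theta number, can be decided by an algorithm.

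Our polynomials have a fixed but very large degree, which we have not estimated. They also depend on changes of $\Lambda_G$ much smaller than $1$, so the results concern exact inequalities rather than their leading terms. We leave open whether undecidability persists for trees, or for inequalities in the largest and smallest eigenvalues alone.
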